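\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{separation}{Separation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NTK}{\mathsf{NTK}}
\newcommand{\Pq}{\mathcal{P}^{\mathsf{query}}}
\newcommand{\Pl}{\mathcal{P}^{\mathsf{leak}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Differentiable Learning versus Tangent Kernels:\\ A Short Proof by Evaluating Polynomials}
\author{Claude}
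\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malach, Kamath, Abbe and Srebro showed that when gradient descent succeeds, a tangent kernel has an edge over null prediction, provided that the initialization is unbiased or the kernel may depend on the input distribution. They also showed that this edge can be small, and that without these conditions every polynomial-size kernel can fail. We give a short, self-contained proof of this dichotomy. All the separations come from one model, whose input is a polynomial and whose output is the value of that polynomial at the clipped weights. Gradient descent reaches zero loss in each of them, which answers a question of those authors. We also correct the constants in their distribution-dependent guarantee, and show that the correction is necessary.
\end{abstract}

\section{Introduction}

The Neural Tangent Kernel (NTK) of \citet{jacot} replaces a differentiable model by its linearization at initialization. Gradient descent on the model itself can achieve smaller error than this kernel, and than any kernel of comparable size \citep[e.g.][]{allenzhu,daniely}. It might still be that gradient descent needs the kernel to have some advantage, or \emph{edge}, over null prediction. \citet{mkas}, henceforth MKAS, settled this question:
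\begin{center}
\emph{Does strong learning by gradient descent require weak learning by a kernel?}
\end{center}
Their main result is the dichotomy in Table~\ref{tab:results}. The answer is yes if the model initially outputs zero, or if the kernel is chosen with knowledge of the input distribution. Otherwise the answer is no. Most of the work lies in the separations. These use two gated networks, whose weights must land in prescribed intervals, and two results of \citet{kamath} on the limits of kernels.

\paragraph{Our Contributions.}
We prove the whole dichotomy without invoking any result of MKAS or of Kamath et al. Our Theorems 1--2 and Separations 1--5 are numbered as in MKAS.

The main simplification is in the choice of example. An input is a polynomial $x$, its label is the value $x(s)$ at a hidden point $s\in\{\pm1\}^n$, and the model outputs the value of $x$ at its current guess for $s$. At the origin, the model sees only the constant and linear terms of $x$. We choose these terms so that the negative gradient is a positive multiple of $s$, and then one step recovers $s$. A monomial of higher degree defeats kernels, by Parseval's identity. Sections~\ref{sec:small} and~\ref{sec:none} obtain all five separations in this way, with parameters at least as good as the original ones.

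Section~\ref{sec:edge} proves the two guarantees. The argument for Theorem~\ref{thm:unbiased} is that of MKAS, which was already short. For Theorem~\ref{thm:dependent} we keep their zero-label trajectory and replace their averaging argument by a split into two cases. The constants printed in their Theorem~2 are not attainable (Appendix~\ref{app:constants}). We prove the bound that their argument supports, improved to the optimal dependence on the number of steps.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{5.2cm}p{4.3cm}p{6.3cm}@{}}
\toprule
Setting & Guaranteed edge & Example where GD reaches zero loss\\
\midrule
Unbiased initialization & $1/\poly$ for the initial NTK (Theorem~\ref{thm:unbiased}) & Edge below any given $1/\poly$ (Separations~\ref{sep:1} and~\ref{sep:2})\\[2mm]
Any initialization, kernel may depend on the input distribution & $1/\poly$ for the NTK at a random point (Theorem~\ref{thm:dependent}) & Edge below any given $1/\poly$ (Separation~\ref{sep:2})\\[2mm]
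Any initialization, kernel fixed in advance & Nothing non-trivial & Edge $0$ for the NTK and $2^{-\Omega(n)}$ for any kernel (Separations~\ref{sep:3} and~\ref{sep:4})\\
\bottomrule
\end{tabular}
\caption{The dichotomy of MKAS, as proved here. Kernels have polynomial rank, or are used with predictors of polynomial norm.}
\label{tab:results}
\end{table}

\section{Differentiable Models, Kernels and Edges}

We use the definitions of MKAS. A source distribution $\cD$ on labeled examples has input marginal $\cD_\cX$, and a predictor $h:\cX\to\R$ has loss $\cL_\cD(h)=\E_\cD\,\ell(h(x),y)$. We write $\ell'$ and $\ell''$ for derivatives in the first argument, and call $\ell$ smooth if $|\ell''|:=\sup|\ell''(\cdot,\cdot)|$ is finite. The edge of $h$ is $\edge_\cD(h)=\cL_\cD(0)-\cL_\cD(h)$. For the square loss $\frac12(\hat y-y)^2$,
\begin{equation}\label{eq:edge}
\edge_\cD(h)=\E[y\,h(x)]-\tfrac12\E[h(x)^2].
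\end{equation}
All separations use the square loss and labels in $\{\pm1\}$, so that $\cL_\cD(0)=\frac12$.

\paragraph{Differentiable Learning.}
A model $f_\theta(x)$ is differentiable in $\theta\in\R^p$. Its tangent features and its scale are
\[
\phi_\theta(x)=\big(f_\theta(x),\nabla_\theta f_\theta(x)\big)\in\R^{p+1},
\qquad C_f=\sup_{\theta,x}\|\phi_\theta(x)\|.
\]
A \emph{run} of $\tau$-approximate gradient descent (GD) from $\theta_0$ is any sequence $\theta_0,\dots,\theta_T$ with
\[
\theta_{t+1}=\theta_t-\eta g_t,\qquad \|g_t-\nabla_\theta\cL_\cD(f_{\theta_t})\|\le\tau .
\]
GD \emph{ensures} an error bound if $f_{\theta_T}$ meets it on every run. Such a guarantee persists when $\tau$ decreases. The initialization is \emph{unbiased} if $f_{\theta_0}\equiv0$.

\paragraph{The Tangent Kernel.}
For a kernel $K(x,x')=\ip{\phi(x),\phi(x')}$ with $R=\sup_x\|\phi(x)\|$, let
\[
\cF(K,B)=\{x\mapsto\ip{v,\phi(x)}:\ \|v\|R\le B\},
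\qquad \edge_\cD(K,B)=\sup_{h\in\cF(K,B)}\edge_\cD(h).
\]
This edge is nonnegative, since $0\in\cF(K,B)$. The tangent kernel $\NTK_\theta$ has feature map $\phi_\theta$, for which $R\le C_f$.

\paragraph{Learning Problems.}
A learning problem is a family of source distributions, all of which must be handled by the same model or kernel. The edge of a randomized kernel is its expected edge. When the family has a single input marginal, a lower bound for all kernels also covers kernels that depend on that marginal.

\section{Gradient Descent Succeeds from a Small Edge}\label{sec:small}

Fix $n\ge2$. Inputs are polynomials in $w=(w_1,\dots,w_n)$. Write $w^S=\prod_{i\in S}w_i$, and let
\[
\cM=\{\pm w^S:\ S\subseteq[n],\ |S|\ge2\},\qquad N=|\cM|/2=2^n-n-1 .
\]
Every $m\in\cM$ satisfies $m(0)=0$ and $\nabla m(0)=0$.

\paragraph{The Learning Problem.}
For $\alpha\in(0,1)$, the problem $\Pq[n,\alpha]$ has input space $\cM\cup\{w_1,\dots,w_n\}$ and one distribution $\cD_s$ for each $s\in\{\pm1\}^n$:
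\begin{itemize}
\item With probability $1-\alpha$, draw $x$ uniformly from $\cM$. Otherwise draw $x$ uniformly from $\{w_1,\dots,w_n\}$.
\item Set $y=x(s)$.
\end{itemize}
The input marginal does not depend on $s$. This is parity learning, with an occasional example that queries one bit of the secret.

\paragraph{The differentiable model.}
Let $\rho(t)=t-t|t|/4$ for $|t|\le2$, and $\rho(t)=\sign(t)$ otherwise. This soft sign is continuously differentiable, with $\rho(0)=0$, $\rho'(0)=1$ and $(\rho')^2=1-|\rho|\le1-\rho^2$. Applying it coordinatewise, define
\begin{equation}\label{eq:model}
f_\theta(x)=x(\rho(\theta)),\qquad \theta\in\R^n,\qquad\theta_0=0 .
\end{equation}
The loss is zero as soon as $\rho(\theta)=s$. At initialization, the chain rule gives
\begin{equation}\label{eq:origin}
\phi_0(x)=\big(x(0),\nabla x(0)\big),\qquad
\nabla_\theta\cL_{\cD_s}(f_0)=\E\big[(x(0)-x(s))\,\nabla x(0)\big].
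\end{equation}
In particular, the initialization is unbiased on $\Pq$.

To find the scale, put $q_i=\rho(\theta_i)^2$. For any $S\subseteq[n]$,
\begin{equation}\label{eq:scale}
\|\phi_\theta(\pm w^S)\|^2\ \le\ \prod_{i\in S}q_i+\sum_{i\in S}(1-q_i)\prod_{k\in S\setminus\{i\}}q_k\ \le\ 1,
\end{equation}
because the middle expression is the probability of at most one failure in independent trials with success probabilities $q_i$. The norm equals $1$ when all $q_i=1$, so $C_f=1$ on $\Pq$.

The model is a network with the activation of MKAS. That activation is $\sigma(t)=\frac12(1+\rho(4t-2))$, which vanishes for $t\le0$ and equals $2t^2$ on $[0,\frac12]$. Every input here and in Section~\ref{sec:none} has the form
\[
x(w)=b\prod_{i=1}^n(1-u_i+u_iw_i)+\sum_{i=1}^n z_iw_i-c,
\]
and is presented as the vector $(b,u,z,c)\in\{-1,0,1\}^{2n+2}$, where $u$ is the indicator of $S$. One unit with one trainable edge from a constant input computes $w_i=2\sigma(\theta_i/4+1/2)-1$. The rest is a formula of size $O(n)$ and depth $O(\log n)$ that only multiplies numbers in $[-1,1]$. As in MKAS, each product takes $O(1)$ fixed edges, since $4aa'=(a+a')^2-(a-a')^2$ and $t^2=8\sigma(t/4)+8\sigma(-t/4)$ for $|t|\le2$.

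The next two claims are proved in Appendices~\ref{app:gd} and~\ref{app:kernel}. For $d,B\in[0,\infty]$, write
\[
\delta(d,B)=\min\Big\{\frac{d}{2N},\ \frac{B}{\sqrt N}\Big\}.
\]
This is $2^{-\Omega(n)}$ whenever either $d$ or $B$ is polynomial in $n$.

\begin{claim}\label{clm:gd1}
On $\Pq[n,\alpha]$, one step of GD with $\tau=\alpha/(2n)$ and $\eta=4n/\alpha$ ensures zero loss.
\end{claim}

\begin{claim}\label{clm:ker1}
On $\Pq[n,\alpha]$, we have $\edge_{\cD_s}(\NTK_0,B)\le\alpha/2$ for all $s$ and $B$. For uniform $s$, every kernel $K$ of rank at most $d$ satisfies $\E_s\edge_{\cD_s}(K,B)\le\alpha/2+\delta(d,B)$.
\end{claim}

\begin{separation}\label{sep:1}
For every $\gamma\in(0,1)$ there is a source distribution with the following properties.
\begin{itemize}
\item {[Gradient Descent]} A model with $p=2$ and unbiased initialization ensures zero loss in one step, with $\tau/C_f=\gamma/4$.
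\item {[Tangent Kernel]} Every predictor of its initial tangent kernel has loss at least $\frac12-\gamma$.
\end{itemize}
\end{separation}
\begin{proof}
Use Claims~\ref{clm:gd1} and~\ref{clm:ker1} on any member of $\Pq[2,\gamma]$.
\end{proof}

\begin{separation}\label{sep:2}
For every sequence $\gamma_n=1/\poly(n)$ in $(0,1)$ there are learning problems $\mathcal P_n$, each with a fixed input distribution, with the following properties.
\begin{itemize}
\item {[Gradient Descent]} A network with $p=n$ trainable weights, $O(n)$ edges, depth $O(\log n)$ and unbiased initialization ensures zero loss in one step, with $\tau/C_f=\gamma_n/(2n)$.
\item {[Kernels]} Suppose the kernels $K_n$ have rank $\poly(n)$, or are used with norm $B_n=\poly(n)$. For all large $n$, some member of $\mathcal P_n$ forces loss at least $\frac12-\gamma_n$.
\end{itemize}
\end{separation}
\begin{proof}
Use Claims~\ref{clm:gd1} and~\ref{clm:ker1} on $\Pq[n,\gamma_n]$. For large $n$ we have $\gamma_n/2+2^{-\Omega(n)}<\gamma_n$.
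\end{proof}

\section{When the Tangent Kernel Must Have an Edge}\label{sec:edge}

Both guarantees rest on the standard descent inequality for smooth functions.

\begin{lemma}\label{lem:descent}
Let $h_0$ be a predictor and let $u=\E[\ell'(h_0(x),y)\nabla_\theta f_\theta(x)]$. If $\|u\|>\tau$, then some $v$ of norm $\tau/(|\ell''|C_f^2)$ satisfies
\[
\cL_\cD\big(h_0+\ip{v,\nabla_\theta f_\theta}\big)<\cL_\cD(h_0)-\frac{\tau^2}{2|\ell''|C_f^2}.
\]
\end{lemma}
\begin{proof}
By Taylor's theorem, the left side is at most $\cL_\cD(h_0)+\ip{v,u}+\frac12|\ell''|C_f^2\|v\|^2$. Take $v$ of the stated norm in the direction $-u$.
\end{proof}

\subsection{Unbiased Initialization}

\begin{theorem}\label{thm:unbiased}
Let $\ell$ be smooth, and suppose that $\tau$-approximate GD from $\theta_0$ ensures error at most $\varepsilon$ on $\cD$. For $B=C_f+\tau/(|\ell''|C_f)$, some $h\in\cF(\NTK_{\theta_0},B)$ satisfies
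\[
\cL_\cD(h)\le\max\Big\{\varepsilon,\ \cL_\cD(f_{\theta_0})-\frac{\tau^2}{2|\ell''|C_f^2}\Big\}.
\]
If $\theta_0$ is unbiased and GD ensures error below $\cL_\cD(0)$, then $\edge_\cD(\NTK_{\theta_0},B)>\tau^2/(2|\ell''|C_f^2)$, already for $B=\tau/(|\ell''|C_f)$.
\end{theorem}
\begin{proof}
If the initial gradient has norm at most $\tau$, then staying at $\theta_0$ is a run, so $h=f_{\theta_0}$ has error at most $\varepsilon$. Otherwise apply Lemma~\ref{lem:descent} with $h_0=f_{\theta_0}$. The resulting predictor has coefficient vector $(1,v)$, and $\|(1,v)\|C_f\le B$. Under the hypotheses of the second assertion, the first case is impossible and the vector $(0,v)$ gives the same predictor.
\end{proof}

\subsection{Distribution-Dependent Kernels}

\begin{theorem}\label{thm:dependent}
Fix the square loss, $f$, $\theta_0$, $\eta$, $T$ and an input distribution $\cD_\cX$. There is a distribution $\cW$ on at most $T+1$ parameter vectors with the following property. Let $\cD$ have marginal $\cD_\cX$, and suppose that $\tau$-approximate GD ensures error below $\cL_\cD(0)-\gamma$, where $\gamma>0$. Put
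\[
\kappa=\min\Big\{\gamma,\frac{\tau^2}{2C_f^2}\Big\},\qquad B=\max\Big\{C_f,\frac{\tau}{C_f}\Big\}.
\]
Then
\[
\E_{\theta\sim\cW}\,\edge_\cD(\NTK_\theta,B)>\frac{\kappa}{T+1}.
\]
The average kernel $K=\E_{\theta\sim\cW}\NTK_\theta$ has rank at most $(T+1)(p+1)$ and satisfies
\[
\edge_\cD(K,B)>\frac{\kappa}{\sqrt{T+1}},\qquad \edge_\cD\big(K,\sqrt{T+1}\,B\big)>\kappa .
\]
\end{theorem}
\begin{proof}
Let $\theta_0,\dots,\theta_T$ be the iterates of exact GD with all labels replaced by zero, so that $g_t=\E[f_{\theta_t}\nabla_\theta f_{\theta_t}]$. They depend on $\cD$ only through $\cD_\cX$. Let $\cW$ be the law of $\theta_t$ for uniform $t\in\{0,\dots,T\}$. The vector $g_t$ differs from the true gradient by $\E[y\nabla_\theta f_{\theta_t}]$.
\begin{itemize}
\item If this difference always has norm at most $\tau$, the sequence is a run on $\cD$. Then $h=f_{\theta_T}$ has edge greater than $\gamma$.
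\item Otherwise Lemma~\ref{lem:descent}, applied with $h_0=0$ at some $\theta_t$, gives a predictor $h$ with edge greater than $\tau^2/(2C_f^2)$.
\end{itemize}
In both cases $h=\ip{v,\phi_{\theta_t}}$ for some $t$, with $\|v\|C_f\le B$ and edge greater than $\kappa$. The other kernels have nonnegative edge, which proves the first bound.

The kernel $K$ has feature map $(\phi_{\theta_0},\dots,\phi_{\theta_T})/\sqrt{T+1}$, of norm at most $C_f$. Hence $h\in\cF(K,\sqrt{T+1}\,B)$ and $h/\sqrt{T+1}\in\cF(K,B)$. Finally, \eqref{eq:edge} gives $\edge_\cD(\lambda h)\ge\lambda\edge_\cD(h)$ for $\lambda\in[0,1]$.
\end{proof}

\noindent\emph{Remark.} MKAS state this theorem with edge $\gamma'=\min\{\gamma/(T+1),\,\tau^2/(2C_f^2)\}$ and norm $\sqrt{2\gamma'}\,C_f$. Their proof requires dividing the second term by $(T+1)^2$, and a norm large enough to represent $f_{\theta_T}$. Appendix~\ref{app:constants} recovers that version from the proof above. It also shows that the printed norm is too small and that one factor of $T$ is unavoidable.

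\section{When No Kernel Has an Edge}\label{sec:none}

We keep the model \eqref{eq:model}, and move the information about $s$ from the labels into the input distribution.

\paragraph{The Learning Problem.}
The problem $\Pl[n]$ has input space $\{m\pm w_j-1:\ m\in\cM,\ j\in[n]\}$. To sample from $\cD_s$, draw $m\in\cM$ and $j\in[n]$ uniformly and independently, and set
\[
x(w)=m(w)+(s_jw_j-1),\qquad y=x(s)=m(s).
\]
The added term vanishes at $s$, so it does not change the label. It reveals one bit of $s$, which will gain a kernel at most a factor of two in our bound. The gradient averages over $j$, and so collects all $n$ bits.

\paragraph{The differentiable model.}
On these inputs $f_0\equiv-1$, so the initialization is biased. Each input is a sum of three signed monomials, so \eqref{eq:scale} gives $1\le C_f\le3$. The network is the one from Section~\ref{sec:small}. The following claims are proved in Appendices~\ref{app:gd} and~\ref{app:kernel}.

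\begin{claim}\label{clm:gd2}
On $\Pl[n]$, one step of GD with $\tau=1/(2n)$ and $\eta=4n$ ensures zero loss.
\end{claim}

\begin{claim}\label{clm:ker2}
On $\Pl[n]$, we have $\edge_{\cD_s}(\NTK_0,B)=0$ for all $s$ and $B$. For uniform $s$, every kernel $K$ of rank at most $d$ satisfies $\E_s\edge_{\cD_s}(K,B)\le2\delta(d,B)$.
\end{claim}

\begin{separation}\label{sep:3}
There is a source distribution with the following properties.
\begin{itemize}
\item {[Gradient Descent]} A model with $p=2$ ensures zero loss in one step, with $\tau/C_f\ge1/12$.
\item {[Tangent Kernel]} Every predictor of its initial tangent kernel has loss at least $\frac12$.
\end{itemize}
\end{separation}
\begin{proof}
Use Claims~\ref{clm:gd2} and~\ref{clm:ker2} on any member of $\Pl[2]$.
\end{proof}

\begin{separation}\label{sep:4}
The problems $\Pl[n]$ have the following properties.
\begin{itemize}
\item {[Gradient Descent]} A network with $p=n$ trainable weights, $O(n)$ edges and depth $O(\log n)$ ensures zero loss in one step, with $\tau/C_f\ge1/(6n)$.
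\item {[Kernels]} Suppose the possibly randomized kernels $K_n$ have rank $\poly(n)$, or are used with norm $B_n=\poly(n)$. Then some member of $\Pl[n]$ forces expected loss at least $\frac12-2^{-\Omega(n)}$.
\end{itemize}
\end{separation}
\begin{proof}
The first part is Claim~\ref{clm:gd2}. For the second, average Claim~\ref{clm:ker2} over the kernel, and choose the $s$ with the smallest expected edge.
\end{proof}

\begin{separation}\label{sep:5}
The problems $\Pl[n]$ have the following properties.
\begin{itemize}
\item {[Biased initialization]} GD ensures zero loss, with the parameters of Separation~\ref{sep:4}.
\item {[Unbiased initialization]} If GD from an unbiased initialization ensures error below $\frac12$ on all of $\Pl[n]$, then $\tau/C_f<4/\sqrt N=2^{-\Omega(n)}$. This holds for any model size and any number of steps.
\end{itemize}
\end{separation}
\begin{proof}
Only the second part is new. Put $B=\tau/C_f$. Theorem~\ref{thm:unbiased} and Claim~\ref{clm:ker2} give
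$B^2/2<\E_s\edge_{\cD_s}(\NTK_{\theta_0},B)\le2B/\sqrt N$.
\end{proof}

\section{Survey of Earlier Proofs}

\paragraph{Comparison Table.}
We know of no proof of the dichotomy simpler than the original one, and Table~\ref{tab:compare} compares ours with it. In MKAS, a linear predictor produces the first gradient and a separate module computes the parity. A gate detects when the weights have moved, cancels the linear predictor and switches on the module. In \eqref{eq:model}, the linear predictor is just the first-order part of the parity module, so nothing needs to be detected or cancelled.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{3.5cm}p{7cm}p{5.3cm}@{}}
\toprule
 & MKAS & This paper\\
\midrule
Unbiased model & Linear part, soft signs, parity module, gate and output sigmoid & $x(\rho(\theta))$\\[1mm]
Biased model & Adds a second gate and an offset $\frac53\alpha$ & The same model\\[1mm]
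Weights after one step & Must lie in $[0,\frac2n]$ or $[\frac3n,\frac5n]$ & Need only $s_i\theta_i\ge2$\\[1mm]
Kernel lower bounds & Theorem 19 and the randomized dimension reduction (Lemma 5) of \citet{kamath} & One use of Parseval's identity\\[1mm]
Separation 2 & $\tau/C_f$ of order $\gamma_n/n^2$ & $\tau/C_f=\gamma_n/(2n)$\\[1mm]
Separation 4 & Loss $\varepsilon_n$, $\tau/C_f$ of order $\varepsilon_n/n$ & Loss $0$, $\tau/C_f\ge1/(6n)$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the separations.}
\label{tab:compare}
\end{table}

\paragraph{Discussion.}
Several ingredients come from earlier work. Leaking a parity through the input distribution is due to \citet{daniely}. From MKAS we take the rare easy component, the single large step, the use of a constant initial output to read the leak, and the zero-label trajectory. Similar label-free trajectories appear in \citet{abbesandon}. Recovering a parity from unit-vector queries is folklore, and \citet{mixed} study parities on mixtures of sparse and dense inputs. Multilinear extensions are standard, as are trainable product units for parities \citep[e.g.][]{barak}. The rank bound in Lemma~\ref{lem:parseval} is a classical argument, which \citet{hsu} presents and traces to \citet{barron}; Hsu also discusses why membership queries do not help kernels. The norm bound is a standard orthogonality estimate \citep[cf.][]{hardness}. Our contribution is the pair of problems $\Pq$ and $\Pl$ with their common model, which reduce the separations to these elementary facts.

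Later work has gone in other directions. \citet{pacsq} show that gradient descent can simulate arbitrary statistical query algorithms, which takes a general simulation that is not needed here. \citet{barzilai} and \citet{chen} separate neural networks from fixed features when learning must succeed under every input distribution. Their lower bounds concern the dimension needed for exact representation, and do not bound the edge.

\section{Conclusion and Discussion}

For the model \eqref{eq:model}, the role of the initialization can be read from \eqref{eq:origin}. Without a constant term, the gradient is a correlation between labels and tangent features, and a kernel can use that correlation too. With a constant term, the gradient also contains the mean of the tangent features, which can reveal the target even when the features are independent of the label.

MKAS asked whether Separations~\ref{sep:3} and~\ref{sep:4} can hold with a fixed problem and model on which gradient descent reaches zero error. The problem $\Pl$ shows that they can. Since the separations are existence statements, we were free to change the examples, and we make no claims about the particular distributions that MKAS analyzed. Like theirs, our networks are specialized and are trained by one large step.

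\appendix

\section{Proofs for Gradient Descent}\label{app:gd}

\begin{proof}[Proof of Claims~\ref{clm:gd1} and~\ref{clm:gd2}]
We evaluate \eqref{eq:origin}. On $\Pq$, inputs in $\cM$ contribute zero and the input $w_j$ contributes $-s_je_j$. The gradient is therefore $-\lambda s$ with $\lambda=\alpha/n$.

On $\Pl$, the gradient is $\E[(-1-m(s))\,s_je_j]$. Since $m(s)$ has mean zero and is independent of $j$, this is $-\lambda s$ with $\lambda=1/n$.

In both cases $\tau=\lambda/2$ and $\eta=4/\lambda$. So the next iterate $\theta$ satisfies $s_i\theta_i\ge\eta(\lambda-\tau)=2$ in every coordinate $i$. Hence $\rho(\theta)=s$, and $f_\theta(x)=x(s)=y$.
\end{proof}

\section{Proofs of the Kernel Lower Bounds}\label{app:kernel}

Let $\cU_s$ be the law of $(m,m(s))$ for uniform $m\in\cM$.

\begin{lemma}\label{lem:parseval}
Let $\psi$ map $\cM$ into a Hilbert space of dimension at most $d$, with $\|\psi(m)\|\le R$ for all $m$. Then
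\[
\E_s\sup_{\|v\|R\le B}\edge_{\cU_s}(\ip{v,\psi})\le\delta(d,B).
\]
\end{lemma}
\begin{proof}
For a vector-valued function $g$ on $\cM$, put
\[
c_s(g)=\E_m[m(s)g(m)]=\frac1{2N}\sum_{|S|\ge2}s^S\big(g(w^S)-g(-w^S)\big).
\]
The functions $s\mapsto s^S$ are orthonormal, so
\begin{equation}\label{eq:parseval}
\E_s\|c_s(g)\|^2=\frac1{4N^2}\sum_{|S|\ge2}\|g(w^S)-g(-w^S)\|^2\le\frac1N\,\E_m\|g(m)\|^2 .
\end{equation}
By \eqref{eq:edge}, the edge of $\ip{v,\psi}$ is at most $\|v\|\,\|c_s(\psi)\|$. By \eqref{eq:parseval}, $\E_s\|c_s(\psi)\|\le R/\sqrt N$. This gives the bound $B/\sqrt N$.

For the other bound, let $g=(g_1,\dots,g_k)$, with $k\le d$, be an orthonormal basis in $L^2(\cM)$ for the space of functions $\ip{v,\psi}$. The edge of $\ip{a,g}$ is $\ip{a,c_s(g)}-\frac12\|a\|^2\le\frac12\|c_s(g)\|^2$. By \eqref{eq:parseval}, the right side has mean at most $k/(2N)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:ker1}]
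No predictor has edge above $\frac12$ on the component of weight $\alpha$. Hence
\[
\edge_{\cD_s}(h)\le\alpha/2+(1-\alpha)\edge_{\cU_s}(h).
\]
The predictors of $\NTK_0$ vanish on $\cM$ by \eqref{eq:origin}, so for them the last term is zero. For a general kernel, apply Lemma~\ref{lem:parseval} to its feature map restricted to $\cM$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:ker2}]
The tangent features $\phi_0(x)=(-1,s_je_j)$ are independent of the mean-zero label $m(s)$. So $\NTK_0$ has edge zero, by \eqref{eq:edge}.

Now let $K$ have feature map $\phi$, with $R=\sup_x\|\phi(x)\|$. For $j\in[n]$ and $r\in\{\pm1\}$, let $A_{j,r}(s)\ge0$ be the supremum in Lemma~\ref{lem:parseval} for $\psi(m)=\phi(m+rw_j-1)$. Conditioning on $j$ gives
\[
\edge_{\cD_s}(K,B)\le\frac1n\sum_{j}A_{j,s_j}(s)\le\frac1n\sum_j\big(A_{j,1}(s)+A_{j,-1}(s)\big).
\]
By the lemma, each $A_{j,r}$ has mean at most $\delta(d,B)$.
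\end{proof}

\section{The Constants in Theorem~\ref{thm:dependent}}\label{app:constants}

This appendix is not used in the proofs above. It explains why our constants differ from those printed by MKAS.

\paragraph{What the original argument gives.}
The proof in MKAS uses $\tau\ge(T+1)\sqrt{2\gamma'}\,C_f$. It also needs the norm ball to contain $f_{\theta_T}$ and a predictor with coefficient norm $\sqrt{2\gamma'}/C_f$. These requirements hold for
\[
\gamma'=\min\Big\{\frac{\gamma}{T+1},\ \frac{\tau^2}{2(T+1)^2C_f^2}\Big\},\qquad B=\max\{C_f,\sqrt{2\gamma'}\}.
\]
Our proof gives this pair of constants too. In its first case, $h$ has $\|v\|C_f=C_f$ and edge greater than $(T+1)\gamma'$. In its second case, multiply $h$ by $\sqrt{2\gamma'}\,C_f/\tau\le1$. Then $\|v\|C_f=\sqrt{2\gamma'}$, and the edge exceeds $\sqrt{2\gamma'}\,\tau/(2C_f)\ge(T+1)\gamma'$. The rest is unchanged.

\paragraph{The printed norm is too small.}
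Take $y\equiv1$ and the constant model $f_\theta\equiv c$ with $0<c<1/8$. Let $T=\tau=1$ and $\gamma=c/2$. Every run has edge $c-c^2/2>\gamma$, and $C_f=c$. The printed constants are $\gamma'=c/4$ and $B=c\sqrt{c/2}<c/4$. But for any kernel $K$, every $h\in\cF(K,B)$ has $|h|\le B$, and so has edge at most $B<\gamma'$.

\paragraph{A factor of $T$ is necessary.}
We give a problem with a fixed marginal, $\gamma=1/20$ and $C_f=O(1)$. On it, every $\cW$ supported on $T+1$ points has expected edge $O(\tau^2/T)$ for some target, even with $B=\infty$. The model tests one feature per step, and stops when it finds a correlation.

Let $T\ge2$, $p=1$, $\theta_0=0$ and $\eta=1/\tau$. The input consists of independent uniform signs $x_*$ and $x_j$, $j\in\mathbb Z$. Call $[3j-\frac32,3j+\frac32)$ cell $j$, let $j(\theta)$ be the cell containing $\theta$, and put $I_j=[3j-1,3j+1]$. Fix two continuously differentiable functions:
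\begin{itemize}
\item $q$ has period $9$, vanishes near the endpoints of the cells, and satisfies $|q|\le\frac13$. On $I_j$ it equals $(\theta-3j)/4$ if $3\mid j$, and $\frac14$ otherwise.
\item $U$ is bounded, with $|U'|\le10$. For $0\le j\le3T+1$ and $\theta\in I_j$, the value $\theta-U'(\theta)$ is $3(j+3)$ if $3\mid j$, and $3j$ otherwise.
\end{itemize}
Take $\tau\le1/24$ small enough that $\tau\sup|U|\le1/288$, and set
\[
f_\theta(x)=q(\theta)\,x_{j(\theta)}+\sqrt{\tfrac18+2\tau U(\theta)-q(\theta)^2}\;x_* .
\]
The radicand is at least $1/144$, so $C_f\le C_0$ for an absolute constant $C_0$. For $0\le k<T$ and $r\in\{\pm1\}$, the target $(k,r)$ has binary labels with
\[
\E[y\mid x]=12r\tau\,x_{3k}+\tfrac12\,x_{3k+3+r}.
\]
The loss on this target is $\frac12+\frac1{16}+\tau U(\theta)-q(\theta)\E[y\,x_{j(\theta)}]$. A step from $\theta\in I_j$ therefore lands within distance $1$ of $\theta-U'(\theta)+3r\,\mathbf 1[j=3k]$. So every run visits $I_0,I_3,\dots,I_{3k}$, then enters $I_{3k+3+r}$ and stays there. Its final edge is at least $\frac18-\frac1{16}-\frac1{288}>\frac1{20}$.

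The tangent features at $\theta$ lie in the span of $x_{j(\theta)}$ and $x_*$. Their edge on the target $(k,r)$ is thus at most $72\tau^2$ in cell $3k$, and zero outside cells $3k$ and $3k+3+r$. The $2T$ cells $3k+3+r$ are distinct, so $\cW$ misses at least $T-1$ of them. The missed cells involve at least $(T-1)/2$ values of $k$. For one of these values, $\cW$ gives cell $3k$ mass at most $2/(T-1)$. On the corresponding target,
\[
\E_{\theta\sim\cW}\,\edge(\NTK_\theta,\infty)\le\frac{144\,\tau^2}{T-1}.
\]
For small $\tau$, the printed $\gamma'$ is at least $\tau^2/(2C_0^2)$, which is larger than this when $T>288C_0^2+1$. The bound $\kappa/(T+1)$ of Theorem~\ref{thm:dependent} is therefore optimal up to a constant factor on this family.

\end{document}
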